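\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\mb}[1]{{\mathbf #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title[Spectral Gap for Zero Range with Colours]{The Spectral Gap of the
Attractive Zero Range Process with Colours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the symmetric zero range process with nondecreasing rates and two or
more colours on any finite connected graph. For homogeneous rates we prove that
the spectral gap is, within universal factors, the gap of one random walk times
the smaller of the bulk and self diffusion coefficients. For inhomogeneous
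rates we place the gap, again within universal factors, between the first two
nonzero eigenvalues of an explicit random walk.
\end{abstract}

\section{Introduction}

The Poincar\'e inequality measures how quickly a reversible process forgets its
initial state. For a generator $\mc L$ with reversible measure $\pi$ and
Dirichlet form $\mc D(f)=\pi[f(-\mc L)f]$, let $C_{\rm SG}$ be the smallest
constant such that
$$\mbox{Var}_\pi[f]\le C_{\rm SG}\,\mc D(f)$$
for all $f$. Its inverse is the spectral gap.

In the zero range process a site holding $k$ particles expels one of them at
rate $c(k)$. If the particles are coloured, there is more to forget. In the
hydrodynamic limit the cost is easy to read off. The diffusion matrix of the
colour densities has two eigenvalues, the bulk and self diffusion coefficients
\begin{equation}\label{DS}
D(\rho)=\varphi'(\rho),\qquad S(\rho)=\varphi(\rho)/\rho,
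\end{equation}
where $\varphi(\rho)$ is the fugacity at density $\rho$; see
\cite[(1.4) and Remark 3.1]{J2}. We ask whether these two numbers also govern
the microscopic system. Do they give the order of the gap for every volume,
density and colouring, even when each particle has its own colour?

Without colours, much is known. Landim, Sethuraman and Varadhan \cite{LSV}
obtained a gap of order $N^{-2}$ on a cube of side $N$ under the conditions
$$(LG)\quad \sup_k|c(k+1)-c(k)|<\infty,\qquad
(M)\quad \inf_k\{c(k+k_0)-c(k)\}>0,$$
the latter for some $k_0$. Caputo \cite{C} treated the complete graph. Other
rates have required separate arguments. Morris \cite{Mo} settled constant
rates, Nagahata \cite{N} the rates $k^\gamma$ with $0<\gamma<1$, and Tran
\cite{T} unbounded monotone rates of at most linear growth at bounded density.
Boudou, Caputo, Dai Pra and Posta \cite{BCDP} bounded the complete graph gap
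below by the smallest increment of the rates. Hermon and Salez \cite{HS1}
showed how to move such estimates to any graph.

Less is known with colours. Jankowski \cite{J1} observed that freezing all
colours but one leaves the invariant measure of an inhomogeneous process. For
that process she proved the spectral gap under uniform versions of (LG) and
(M), and the logarithmic Sobolev inequality under one more condition. As she
notes, these are not the dynamics of the colour process. Using her result,
Bernardin, Funaki and Sethuraman \cite[Lemma 2.2]{BFS} give a diffusive bound
for multi-species processes on an interval. Their assumptions are of the same
type, and their constant depends on the number of species.

In this article we assume only that the rates are nondecreasing, that is, that
the colour-blind process is attractive. For homogeneous rates the answer to our
question is yes. With $r$ particles and at least two colours on a graph
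$\Lambda$, the gap is within universal factors of
$$\lambda\,\min\{D(\rho),S(\rho)\},\qquad \rho=\frac{r-1/2}{|\Lambda|},$$
where $\lambda$ is the gap of one random walk. The factors do not depend on the
rates, which may be bounded, have long flat stretches, or grow arbitrarily
fast.

This is a special case of Theorem \ref{main}, in which every site has its own
nondecreasing rate function and no uniformity is required. Its upper and lower
bounds agree for large classes of rates, and in general they are separated by
at most one mode of a one-particle problem. We also show that under (LG) and
(M), without monotonicity, the diffusive bound holds uniformly in the number of
colours.

\section{Notation and Main Results}

We write $\mu[f]$ and $\mu[f;g]$ for mean and covariance. The letter $C$
denotes a positive universal constant which may change from line to line. We
write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$.

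\bigskip\noindent\textbf{The Random Walk.}
Let $\Lambda$ be a finite set with $|\Lambda|\ge2$, and let
$p(x,y)=p(y,x)\ge0$ be irreducible. For $\phi:\Lambda\to\bb R$ and positive
weights $m=(m_x)$ set
$$\mc E(\phi)=\frac12\sum_{x,y}p(x,y)\{\phi(x)-\phi(y)\}^2,\qquad
\mc V_m(\phi)=\min_{\beta\in\bb R}\sum_xm_x\{\phi(x)-\beta\}^2.$$
Let $T(m)$ be the smallest constant such that $\mc V_m\le T(m)\mc E$. This is
the inverse gap of the walk with jump rates $p(x,y)/m_x$. We put
$\lambda=1/T(1)$. For nearest neighbour jumps at rate $1/2$ on a cube of side
$N$ we have $\lambda\asymp N^{-2}$.

\bigskip\noindent\textbf{Inhomogeneous Zero Range.}
A particle moves from $x$ to $y$ at rate $p(x,y)c_x(\eta_x)$, where $\eta_x$ is
the number of particles at $x$. Except in Proposition \ref{nonmon} we assume
$$(A)\qquad 0=c_x(0)<c_x(1)\le c_x(2)\le\cdots\quad\mbox{for all }x.$$
Let $c_x(k)!=c_x(1)\cdots c_x(k)$ and $R=|\eta|=\sum_x\eta_x$, and define
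$$w(\eta)=\prod_x\frac1{c_x(\eta_x)!},\qquad Z_j=\sum_{|\eta|=j}w(\eta).$$
The canonical measure $\nu_j$ equals $w/Z_j$ on $\{R=j\}$. The grand canonical
measure $\mu_\varphi$ is the product measure proportional to $\varphi^Rw$. Its
mean $\mu_\varphi[R]$ increases continuously from $0$ to $\infty$ as $\varphi$
goes from $0$ to $\min_x\sup_kc_x(k)$. Given the number of particles $r\ge2$,
we fix $\varphi$ by
\begin{equation}\label{fug}
\mu_\varphi[R]=r-\tfrac12,
\end{equation}
and set $\rho_x=\mu_\varphi[\eta_x]$ and
$\sigma_x^2=\mu_\varphi[\eta_x;\eta_x]$. The shift by $1/2$ makes both $r-1$
and $r$ typical values of $R$, however steep the rates are.

\bigskip\noindent\textbf{Colours.}
Label the particles $1,\dots,r$ and let $X\in\Lambda^r$ list their positions.
Each particle at $x$ jumps to $y$ at rate $p(x,y)c_x(\eta_x)/\eta_x$. If $Y$ is
a placement of any set of labels, with occupation numbers $\eta$, put
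$W(Y)=w(\eta)\prod_x\eta_x!$. The labelled process is reversible for
$\pi=W/(r!Z_r)$, and
\begin{equation}\label{dir}
\mc D(f)=\frac1{r!Z_r}\sum_{i=1}^r\sum_YW(Y)\,\mc E(f_{i,Y}).
\end{equation}
Here $Y$ places the labels other than $i$, and $f_{i,Y}$ is $f$ as a function
of $X_i$.

A colouring is a partition of the labels into nonempty classes. The colour
process of \cite{J1} records how many particles of each class are at each site.
Its observables are the functions of $X$ invariant under permutations within
classes, and its constant $C_{\rm SG}$ is computed over these functions. For a
single class we write $C_{\rm SG}^{\rm blind}$.

\begin{thm}\label{main}
Assume (A). For every $\Lambda$, $p$ and $r\ge2$, and every colouring with at
least two colours,
$$\frac1C\max\{T(\rho),T(\sigma^2)\}\ \le\ \varphi\,C_{\rm SG}\ \le\
C\,T(\rho+\sigma^2).$$
Moreover, $\varphi\,C_{\rm SG}^{\rm blind}\le C\,T((\rho\wedge1)+\sigma^2)$.
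\end{thm}

For homogeneous rates $\rho_x$ and $\sigma_x^2$ do not depend on $x$, and
$\varphi'(\rho)=\varphi/\sigma^2$. With the notation \eqref{DS} we obtain the
following at once.

\begin{cor}\label{hom}
Assume (A) with $c_x=c$ for all $x$, and let $\rho=(r-1/2)/|\Lambda|$. For
every colouring with at least two colours,
$$C_{\rm SG}^{-1}\asymp\lambda\,\min\{D(\rho),S(\rho)\}.$$
\end{cor}

For $c(k)=\bb I(k\ge1)$ this reads $C_{\rm SG}\asymp(1+\rho)^2/\lambda$. This
is the order found without colours in \cite{Mo,HS1}. For
$c(k)=2^k\bb I(k\ge1)$ the variance $\sigma^2$ is bounded, so
$C_{\rm SG}\gtrsim\rho\,C_{\rm SG}^{\rm blind}$. Here colouring a single
particle slows the system by an unbounded factor.

For inhomogeneous rates define the overlap
$$\omega=\frac{\sum_x\rho_x\wedge\sigma_x^2}
{(\sum_x\rho_x)\wedge(\sum_x\sigma_x^2)}.$$

\begin{cor}\label{inhom}
Assume (A) and at least two colours. Let $\lambda_1\le\lambda_2$ be the two
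smallest nonzero eigenvalues of the walk with rates
$\varphi\,p(x,y)/(\rho_x+\sigma_x^2)$, with $\lambda_2=\infty$ if
$|\Lambda|=2$. Then
$$\lambda_1\lesssim C_{\rm SG}^{-1}\lesssim\min\{\lambda_2,\lambda_1/\omega\}.$$
If all the functions $c_x(k)/k$ are nonincreasing, or all are nondecreasing,
then $\omega=1$ and $C_{\rm SG}^{-1}\asymp\lambda_1$.
\end{cor}

\begin{rem}
The order of the gap is left undetermined when $\omega$ and
$\lambda_1/\lambda_2$ are both small. For this to happen, the mass and the
variance must be carried by different sets of sites.
\end{rem}

The next result does not use monotonicity.

\begin{prop}\label{nonmon}
Replace (A) by the condition $c_x(k)\ge c_*k$ for all $x$ and $k$, where
$c_*>0$ and $c_x(0)=0$. Then for every colouring
$$C_{\rm SG}\le C_{\rm SG}^{\rm blind}+\frac4{c_*\lambda}.$$
\end{prop}

The uniform conditions (LG) and (M) imply this hypothesis. By
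\cite[Theorem 2.3]{J1}, the nearest neighbour process on a cube then has
$C_{\rm SG}=O(N^2)$, uniformly in the numbers of particles and colours.

\section{Outline of Proof}

Dividing all rates by $\varphi$ multiplies $C_{\rm SG}$ by $\varphi$ and leaves
$\rho$ and $\sigma^2$ unchanged. In the proof of Theorem \ref{main} we
therefore assume $\varphi=1$ and write $\mu=\mu_1$. Put
$$s_x=(\rho_x\wedge1)+\sigma_x^2,\qquad\Sigma^2=\sum_x\sigma_x^2.$$
By \eqref{fug}, $\Sigma\ge1/2$.

We begin with the comparison of \cite{HS1}. Let $\mc D_m$ be the form
\eqref{dir} with $\mc V_m$ in place of $\mc E$. Then
$\mc D_m\le T(m)\mc D$, so both upper bounds of Theorem \ref{main} follow from
the next statement, in which the graph no longer appears.

\begin{prop}\label{mf}
The inequality $\pi[f;f]\lesssim\mc D_m(f)$ holds
\begin{enumerate}
\item for all symmetric $f$, if $m\ge s$;
\item for all $f$, if $m=\rho+\sigma^2$.
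\end{enumerate}
\end{prop}

In Section \ref{sec:boch} we extend the Bochner identity of \cite{BCDP} to
labelled particles. Two curvatures appear, $c_x(k+1)-c_x(k)$ and $c_x(k)/k$.
They are the microscopic versions of $D$ and $S$. Neither has a useful lower
bound, so we keep the Hessian term, as Helffer does for spin systems
\cite{H,L}. This leaves scalar inequalities whose potentials depend on the
occupation of a single site.

Section \ref{sec:site} proves these inequalities. To change the occupation of
one site, particles must be exchanged with the other sites, which may have very
different scales. We do this along an explicit flow, assembled from the one-site
flows of Section \ref{sec:pre}. The lower bound is proved in Section
\ref{sec:low}, and Proposition \ref{nonmon} in Section \ref{sec:non}.

\section{Preliminary Results}\label{sec:pre}

We use three standard facts. Convolution preserves log-concavity of sequences.
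Under (A), the basic coupling shows that $\nu_{j-1}$ is stochastically
dominated by $\nu_j$ \cite{A,KL}. Lastly, star transpositions have spectral gap
at least one \cite{FOW}. That is, if $g$ is a function of a uniform random
permutation and $i$ is fixed, then
\begin{equation}\label{star}
E[g;g]\le\frac12\sum_{j\ne i}E[(g-g^{ij})^2],
\end{equation}
where $g^{ij}$ is $g$ evaluated after $i$ and $j$ are exchanged.

Let $q$ be a positive probability on $\bb N=\{0,1,\dots\}$ such that
$c(k)=q(k-1)/q(k)$ is nondecreasing, with $c(0)=0$. Under $\mu$, the number of
particles in any nonempty set of sites has such a law. Let $\eta$ have law $q$,
mean $\rho$ and variance $\sigma^2$, and let $K$ be a mode. Define
$$\ell=1/q(K),\qquad I=\{k:q(k)\ge q(K)/16\}=\{a,\dots,b\},$$
and $s=(\rho\wedge1)+\sigma^2$. Estimates of the following kind are well known;
see for instance \cite{BMM}.

\begin{lem}\label{lc}
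\begin{enumerate}
\item $q(\eta\ge k)\le\ell q(k)$ for $k\ge K$, and $q(\eta\le k)\le\ell q(k)$
for $k\le K$. Also $q[|\eta-K|^j]\le j\ell\,q[|\eta-K|^{j-1}]$ for $j\ge1$.
\item We have $\ell\asymp1+\sigma$ and
$$a-\tfrac12+\tfrac\ell{16}\le\rho\le b+\tfrac12-\tfrac\ell{16}.$$
Moreover $\ell/8\le|I|\le16\ell$, and $|k-\rho|\lesssim\sigma$ for $k\in I$.
\item $c(a)\le e^{-1/|I|}$ and $c(b+1)\ge e^{1/|I|}$.
\item $1\wedge c(1)^{-1}\le2s$.
\item If $|\gamma|\ell$ is below a universal constant, the law
$q^\gamma(k)\propto e^{\gamma k}q(k)$ has variance in $[\sigma^2/2,2\sigma^2]$.
Its mean $\rho^\gamma$ is such that $\rho^\gamma-\rho$ lies between
$\gamma\sigma^2/2$ and $2\gamma\sigma^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) For $k\ge K$, sum $q(k+i)/q(k)\le q(K+i)/q(K)$ over $i\ge0$. The other tail
is the same, and the moment bounds follow on summing by parts.

(2) By (1), $\sigma^2\le2\ell^2$. Let $U$ be independent of $\eta$ and uniform
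on $[-\frac12,\frac12]$. The variable $\eta+U-\rho$ is centred and has density
at most $1/\ell$, so its positive and negative parts each have mean at least
$\ell/8$. This gives $\ell\lesssim1+\sigma$. By (1) again,
$q[(\eta-b)_+]\le\ell^2q(b+1)\le\ell/16$, and so
$b+\frac12-\rho\ge\ell/16$. The bound involving $a$ is proved in the same way,
and together they give $|I|\ge\ell/8$. On $I$ we have $q\ge1/(16\ell)$. Hence
$|I|\le16\ell$, and $|k-\rho|\le\min\{16\ell,4\sigma\sqrt\ell\}\lesssim\sigma$
for $k\in I$.

(3) The ratio $q(K)/q(b+1)>16$ is a product of at most $|I|$ factors, each at
most $c(b+1)$. The bound on $c(a)$ is similar, and trivial if $a=0$.

(4) If $\rho\le1/2$ then $1/c(1)=q(1)/q(0)\le2\rho$. Otherwise $2s\ge1$.

(5) By (1), $q^\gamma$ exists for $|\gamma|<1/\ell$. By (1) and (2),
$$q[|\eta-\rho|^3]\lesssim\ell\,q[(\eta-K)^2]\lesssim(1+\sigma)\sigma^2.$$
Applied to $q^\gamma$, this shows that its variance $v$ satisfies
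$|\partial_\gamma\log v|\lesssim1+\sqrt v$. Integrate, and use
$\partial_\gamma\rho^\gamma=v$.
\end{proof}

Apply (2) to $R$. By \eqref{fug}, its interval $I$ contains $r-1$ and $r$.
Therefore
\begin{equation}\label{Z}
\frac1{16}\le\frac{Z_{r-1}}{Z_r}\le16,\qquad\mu(R=r)\gtrsim\frac1\Sigma.
\end{equation}

We next construct a tilted and perturbed version of the discrete Stein kernel
\cite{CP}. Let
$$\Phi(t)=\sqrt{\Sigma^2+t^2}-\Sigma.$$
This function is 1-Lipschitz, and $0\le\Phi(t)\le t^2/(2\Sigma)$.

\begin{lem}\label{stein}
Suppose $\sigma\le\Sigma$, and let $\alpha>0$ be below a universal constant.
For each choice of sign there are functions $\tau\ge0$ and $g$ on $\bb N$ such
that, with $t=k-\rho$ and $\tau(-1)=0$,
\begin{gather}
c(k)\tau(k-1)=e^{\pm\alpha/\Sigma}\{\tau(k)-g(k)\},\label{st1}\\
\pm\{g(k)+t\}\ge\frac\alpha6\Big\{\Phi(t)+\frac{\sigma^2}\Sigma\Big\},\label{st2}\\
\tau(k)\lesssim\sqrt s\,(\sigma+|t|),\quad\tau(k)\lesssim s\,(\ell+|t|),\quad
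|\tau(k)-\tau(k-1)|\lesssim\ell+|t|.\label{st3}
\end{gather}
\end{lem}

\begin{proof}
Put $\gamma=\pm\alpha/\Sigma$. Lemma \ref{lc}(5) applies because
$\ell\lesssim\Sigma$. Define
$$g(k)=\rho^\gamma-k\pm\frac\alpha6\{\Phi(t)-q^\gamma[\Phi(\eta-\rho)]\},\qquad
\tau(k)=\frac1{q^\gamma(k)}\sum_{j\le k}g(j)q^\gamma(j).$$
Then \eqref{st1} holds. So does \eqref{st2}, since
$\pm(\rho^\gamma-\rho)\ge\alpha\sigma^2/(2\Sigma)$ and
$q^\gamma[\Phi(\eta-\rho)]\le2\sigma^2/\Sigma$.

The function $g$ is decreasing, 2-Lipschitz and centred under $q^\gamma$. In
particular $|g(k)|\lesssim\ell+|t|$, and
$$\tau(k)=H(k)\big\{q^\gamma[g\,|\,\eta\le k]-q^\gamma[g\,|\,\eta>k]\big\},
\qquad H(k)=\frac{q^\gamma(\eta\le k)\,q^\gamma(\eta>k)}{q^\gamma(k)}.$$
Lemma \ref{lc}(1) gives $q[\eta\,|\,\eta>k]\le(k\vee K)+\ell$ and
$q[\eta\,|\,\eta\le k]\ge(k\wedge K)-\ell$. Applying this to $q^\gamma$, we see
that the term in braces lies between $0$ and $C(\ell+|t|)$. By the same lemma,
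and by comparison with a geometric series,
\begin{equation}\label{H}
H(k)\lesssim\ell,\qquad H(k)\le|e^{-\gamma}c(k+1)-1|^{-1}.
\end{equation}
Since $\tau(k)-\tau(k-1)=g(k)+\{e^{-\gamma}c(k)-1\}\tau(k-1)$, the third bound
of \eqref{st3} follows.

If $s$ is small, then $c(k+1)\ge1/(2s)$ by Lemma \ref{lc}(4). Otherwise
$\ell\lesssim\sqrt s\lesssim s$. In both cases \eqref{H} gives
$H\lesssim s\wedge\sqrt s$. This proves the second bound, and also the first
when $\sigma+|t|\ge1/4$. When $\sigma+|t|<1/4$ we have
$q^\gamma[(\eta-k)^2]\le1/2$, so $q^\gamma(k)\ge1/2$ and
$$\tau(k)\le2q^\gamma[\tau]=-2q^\gamma[\eta;g]\le8\sigma^2\le8\sqrt s\,\sigma.
\qedhere$$
\end{proof}

\section{Reduction to a Single Site}\label{sec:site}

Fix weights $m\ge s$. For a function $u$ of configurations with $r-1$ particles
define
$$\av u=\sum_{|\zeta|=r-1}w(\zeta)u(\zeta),\qquad
\mc K(u)=\sum_{|\xi|=r-2}w(\xi)\,\mc V_m\big(y\mapsto u(\xi+\delta_y)\big).$$
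Let $\ell_x$ and $I_x$ refer to the law of $\eta_x$ under $\mu$. Call $x$
\emph{heavy} if $\sigma_x>\delta\Sigma$, where $\delta>0$ is a universal
constant chosen below. There are at most $\delta^{-2}$ heavy sites.

\begin{prop}\label{trace}
For every site $x$, every $k_*\in I_x$ and every $u$,
$$\av{u^2}\lesssim\mc K(u)+\ell_x\av{u^2\bb I(\zeta_x=k_*)}
+\bb I(x\mbox{ heavy})\av{u^2\bb I(\zeta_x\in I_x)}.$$
\end{prop}

\begin{proof}
Write $\ell=\ell_x$, $I=I_x$ and $\zeta=(k,\xi)$, where $k=\zeta_x$ and $\xi$
is the configuration off $x$. Sums over $y$ exclude $x$.

\smallskip\noindent\textbf{Step 1: the flow.}
Choose a sign, and let $\tau_y,g_y$ be given by Lemma \ref{stein} at site $y$.
With $t_y=\xi_y-\rho_y$ and a constant $A\ge1$, set
$$B(\xi)=\Sigma+\sum_y\Phi(t_y),\qquad
M(\xi)=A^2\Sigma+A\sum_y\Phi(t_y)+\frac1\ell\sum_y\tau_y(\xi_y).$$
The flow from $\xi$ to $\xi+\delta_y$ is $P_y(\xi)=\tau_y(\xi_y)/M(\xi)$. The
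outflow and inflow at $\xi$ are
$$\theta(\xi)=\sum_yP_y(\xi),\qquad
\theta^*(\xi)=\sum_{y:\,\xi_y\ge1}c_y(\xi_y)P_y(\xi-\delta_y).$$
From $t^2=\Phi(t)^2+2\Sigma\Phi(t)$ we get $B^2\ge\Sigma^2+\sum_yt_y^2$. In
particular $\ell_y+|t_y|\lesssim B\le M$, and \eqref{st3} gives
\begin{equation}\label{cost}
\theta\le\ell,\qquad P_y\lesssim m_y,\qquad\sum_yP_y^2/m_y\lesssim1.
\end{equation}
Since $M\ge AB$ and $M\ge A^2\Sigma\gtrsim A^2\ell$, it also gives
$$|M(\xi)-M(\xi-\delta_y)|\lesssim A+B(\xi)/\ell\lesssim M(\xi)/(A\ell).$$
Let $\kappa=e^{1/(16\ell)}$ and $G=\sum_yg_y(\xi_y)$. By \eqref{st1}, we may
fix a large universal $A$ and a small universal $\alpha$ so that
\begin{equation}\label{div}
\kappa^{-1/2}\theta^*\le\theta-G/M\le\kappa^{1/2}\theta^*.
\end{equation}

\smallskip\noindent\textbf{Step 2: its divergence.}
When $|\xi|=r-1-k$, \eqref{fug} gives $\sum_yt_y=\rho_x-k-\frac12$. Hence, by
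\eqref{st2},
\begin{equation}\label{G}
\pm G\ge\pm\big(k+\tfrac12-\rho_x\big)
+\frac\alpha6\Big(B-\frac{\sigma_x^2}\Sigma\Big).
\end{equation}
We consider the upper sign for $k\ge k_*$ and the lower sign for $k<k_*$. By
Lemma \ref{lc}(2), the first term on the right is then at least $-C\sigma_x$,
and it is at least $\ell/16$ if $k\notin I$.

Fix $\delta$ so small that $\pm G\ge\alpha B/12$ whenever $x$ is not heavy. If
$x$ is heavy then $\ell\gtrsim\Sigma$, and the last bracket in \eqref{G} is at
least $B-\Sigma\ge0$. So $\pm G\gtrsim B$ for $k\notin I$, while
$\pm G\ge-CB$ for $k\in I$.

The definition of $M$ gives $\theta/\ell+A^2B/M\ge1$, and we have
$\kappa^{1/2}-1\ge1/(32\ell)$. Thus \eqref{div} implies
\begin{equation}\label{surplus}
\begin{aligned}
\kappa\theta-\theta^*&\ge\gamma_k&&\mbox{(upper sign, $k\ge k_*$)},\\
\kappa\theta^*-\theta&\ge\gamma_k&&\mbox{(lower sign, $k<k_*$)}.
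\end{aligned}
\end{equation}
Here $\gamma_k=-C$ if $x$ is heavy and $k\in I$, and $\gamma_k=1/C$ otherwise.

\smallskip\noindent\textbf{Step 3: its energy.}
Let $N_k$, $J_k$ and $J_k^*$ be the sums of $w(\xi)u(k,\xi)^2$ over
$|\xi|=r-1-k$, weighted by $1$, $\theta$ and $\theta^*$ respectively. Empty
sums are zero. With $w_x(k)=1/c_x(k)!$ we have
$$\av{u^2}=\sum_kw_x(k)N_k,\qquad\mc K(u)=\sum_{k\ge1}w_x(k-1)D_k,$$
where
$$D_k=\sum_{|\xi|=r-1-k}w(\xi)\min_\beta\Big\{m_x(u_0-\beta)^2
+\sum_ym_y(u_y-\beta)^2\Big\},$$
$u_0=u(k,\xi)$ and $u_y=u(k-1,\xi+\delta_y)$. A change of variables gives
$$J^*_{k-1}-J_k=\sum_{|\xi|=r-1-k}w(\xi)\sum_yP_y(\xi)
\big\{2u_0(u_y-u_0)+(u_y-u_0)^2\big\}.$$
Write $u_y-u_0=(u_y-\beta)-(u_0-\beta)$ with the minimizing $\beta$. We apply
the Cauchy-Schwarz inequality, \eqref{cost} and $\ell^2\lesssim1+m_x$. For
either sign and any $\varepsilon\in(0,1)$, this yields
\begin{equation}\label{E}
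|J^*_{k-1}-J_k|\le E_k:=\varepsilon N_k+C\varepsilon^{-1}(1+1/m_x)D_k.
\end{equation}

\smallskip\noindent\textbf{Step 4: summing over $k$.}
Set $h(k)=w_x(k_*)\kappa^{-|k-k_*|}$ on $I$. Extend $h$ beyond each endpoint of
$I$ by keeping $h/w_x$ constant. Then $h\asymp w_x$. By Lemma \ref{lc}(3), each
step away from $k_*$ divides $h$ by at least $\kappa$. From \eqref{surplus} and
\eqref{E},
\begin{align*}
J_k^*+\gamma_kN_k&\le\kappa J^*_{k-1}+\kappa E_k
&&\mbox{(upper sign, $k>k_*$)},\\
J_k+\gamma_kN_k&\le\kappa J_{k+1}+\kappa E_{k+1}
&&\mbox{(lower sign, $k<k_*$)}.
\end{align*}
Multiply by $h(k)$ and sum. The $J$ terms on the right are dominated by those
on the left, except for $J^*_{k_*}$ and $J_{k_*}$. Each of these is at most
$C\ell N_{k_*}$, by \eqref{cost} and \eqref{surplus}. Therefore
$$\sum_{k\ne k_*}\gamma_kh(k)N_k\lesssim\ell\,w_x(k_*)N_{k_*}
+\sum_{k\ge1}\{w_x(k)\wedge w_x(k-1)\}E_k.$$
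Lemma \ref{lc}(4) gives $(1+1/m_x)\{w_x(k)\wedge w_x(k-1)\}\le3w_x(k-1)$. The
last sum is thus at most $\varepsilon\av{u^2}+C\varepsilon^{-1}\mc K(u)$, and a
small $\varepsilon$ completes the proof.
\end{proof}

To handle the extra term we modify the rates at heavy sites. If $x$ is heavy
and $I_x=\{a,\dots,b\}$, put
$$\tilde c_x(k)=\exp\{(k-a)/|I_x|^2\},\qquad a<k\le b.$$
In all other cases put $\tilde c_x(k)=c_x(k)$. Write
$\nabla c(k)=c(k+1)-c(k)$. By Lemma \ref{lc}(3) the new rates satisfy (A), and
$\nabla\tilde c_x\ge|I_x|^{-2}$ on $I_x$ at heavy sites. The ratio
$\tilde c_x(k)!/c_x(k)!$ always lies in $[1/16,16e]$. As the number of heavy
sites is bounded,
\begin{equation}\label{equiv}
\tilde c_x\asymp c_x,\qquad\tilde w\asymp w,\qquad\tilde W\asymp W.
\end{equation}

\begin{cor}\label{bulk}
For every $x$ and $u$,
\begin{align}
\av{u^2}&\lesssim\mc K(u)+\av{u^2\bb I(\zeta_x\in I_x)},\label{window}\\
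\av{u^2}&\lesssim\mc K(u)+m_x\av{\nabla\tilde c_x(\zeta_x)\,u^2}.\label{S1}
\end{align}
\end{cor}

\begin{proof}
Averaging Proposition \ref{trace} uniformly over $k_*$ gives \eqref{window}. If
$x$ is heavy then $\sigma_x\ge\delta/2$. Hence
$m_x\nabla\tilde c_x\ge\sigma_x^2/|I_x|^2\gtrsim1$ on $I_x$, and \eqref{S1}
follows.

If $x$ is not heavy, average over $k_*$ with weights $\nabla c_x(k_*)$. It
suffices that the total weight $c_x(b+1)-c_x(a)$ be at least $\ell_x/(Cm_x)$.
If $s_x\ge1/64$, this follows from Lemma \ref{lc}(3) and
$\ell_x^2\lesssim s_x$. Otherwise $c_x(1)\ge1/(2s_x)>32$. Then $I_x=\{0\}$,
$\ell_x\le2$, and the total weight is $c_x(1)$.
\end{proof}

The second scalar inequality needs a nondegeneracy condition. We use the
convention $c_x(0)/0=0$.

\begin{cor}\label{self}
Let $m=\rho+\sigma^2$, and suppose $Z_{r-2}\ge\varepsilon_0^2Z_{r-1}$ for some
$\varepsilon_0\in(0,1)$. If $u$ vanishes on $\{\zeta_x=0\}$, then
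$$\av{u^2}\le C(\varepsilon_0)\Big\{\mc K(u)
+m_x\Big\langle\frac{c_x(\zeta_x)}{\zeta_x}\,u^2\Big\rangle\Big\}.$$
\end{cor}

\begin{proof}
Constants in this proof may depend on $\varepsilon_0$. Let
$I_x=\{a,\dots,b\}$. If $b=0$ we are done by \eqref{window}. If $b\ge1$, then
$b\le\rho_x+C\sigma_x$ implies $b+1\lesssim m_x$. So it is enough to bound the
last term of \eqref{window} by a multiple of
$$\mc K(u)+\av{c_x(\zeta_x)u^2\bb I(\zeta_x\le b+1)}.$$
We have $c_x(k)\ge1/16$ for $a<k\le b$. Only $\zeta_x=a$ remains, and we may
assume $1\le a\le r-1$ and $c_x(a)\le\varepsilon_0^2/2$.

Let $Z'$ and $\nu'$ refer to $\Lambda\setminus\{x\}$. Put $j=r-1-a$ and
$\gamma=Z'_{j-1}/Z'_j$, with $Z'_{-1}=0$. Consider
$Z_{r-2}=\sum_kw_x(k)Z'_{r-2-k}$. For $k<a$ use $w_x(k)\le c_x(a)w_x(k+1)$. For
$k\ge a$ use $Z'_{r-2-k}\le\gamma Z'_{r-1-k}$, which holds by log-concavity.
We find $Z_{r-2}\le\{c_x(a)+\gamma\}Z_{r-1}$, so $\gamma\ge\varepsilon_0^2/2$
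and $j\ge1$.

As in \cite{HS2}, we now use a monotone coupling. Let $Q(\xi,y)$ be a
probability under which $\xi$ has law $\nu'_{j-1}$ and $\xi+\delta_y$ has law
$\nu'_j$. Then
\begin{align*}
\av{u^2\bb I(\zeta_x=a)}&\le\frac2\gamma\av{c_x(\zeta_x)u^2\bb I(\zeta_x=a+1)}\\
&\quad+2w_x(a)\sum_{\xi,y}Z'_jQ(\xi,y)\{u(a,\xi+\delta_y)-u(a+1,\xi)\}^2.
\end{align*}
The two marginal conditions and Lemma \ref{lc}(4) give
$$Z'_jQ(\xi,y)\le\frac{w(\xi)}{\gamma\vee c_y(1)}\lesssim w(\xi)m_y,\qquad
\sum_yZ'_jQ(\xi,y)=\frac{w(\xi)}\gamma\lesssim w(\xi)m_x.$$
Hence the last term is at most a multiple of $\mc K(u)$.
\end{proof}

\section{A Bochner Identity for Labelled Particles}\label{sec:boch}

Let $\Pi_i$ average over $X_i$ with weights proportional to $m$, and put
$u_i=f-\Pi_if$. When $X_i=x$, let $d_i=m_xc_x(\eta_x)/\eta_x$. Then
$W(X)d_i=W(X_{-i})m_x$, where $X_{-i}$ omits label $i$. It follows that
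$\mc D_m$ is the Dirichlet form of the irreducible generator
$$L_mf=-\sum_id_iu_i.$$

\begin{lem}\label{boch}
Take any rates satisfying (A) and any positive weights $m$. For each $f$ there
are functions $V_x,U_x$ on $\{|\zeta|=r-1\}$ such that
\begin{align*}
Z_r\mc D_m(f)&=\sum_xm_x\av{V_x^2+U_x^2},\\
5Z_r\pi[(L_mf)^2]&\ge\sum_xm_x\Big\{\mc K(V_x)+\mc K(U_x)
+m_x\Big\langle\nabla c_x(\zeta_x)V_x^2
+\frac{c_x(\zeta_x)}{\zeta_x}U_x^2\Big\rangle\Big\}.
\end{align*}
Moreover, $U_x=0$ on $\{\zeta_x=0\}$, and $U_x\equiv0$ if $f$ is symmetric.
\end{lem}

\begin{proof}
Let $v_i$ be the average of $u_j$ over the labels $j$ with $X_j=X_i$, and put
$z_i=u_i-v_i$. Choose $(i,X)$ uniformly among the pairs such that $X_i=x$ and
$X_{-i}$ has occupation numbers $\zeta$. Let $V_x(\zeta)$ and $U_x(\zeta)$ be
the $L^2$ norms of $v_i$ and $z_i$. The last assertion is then clear. The first
identity holds because the $z_i$ sum to zero on each site.

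\smallskip\noindent\textbf{Step 1: the identity.}
For $i\ne j$ put $\Gamma_{ij}(X)=W(X_{-ij})m_{X_i}m_{X_j}$. The operators
$\Pi_i$ and $\Pi_j$ are commuting orthogonal projections in $L^2(\Gamma_{ij})$,
so
\begin{equation}\label{hess}
\sum_X\Gamma_{ij}u_iu_j=\sum_X\Gamma_{ij}(u_i-\Pi_ju_i)^2.
\end{equation}
If $X_i\ne X_j$, then $\Gamma_{ij}=Wd_id_j$. If $X_i=X_j=x$ and $\eta_x=k+1$,
then $\Gamma_{ij}=Wd_im_xc_x(k)/k$. Thus
$W(L_mf)^2-\sum_{i\ne j}\Gamma_{ij}u_iu_j$ is a sum over occupied sites. A site
$x$ with $k+1$ particles contributes $Wd_im_x$ times
$$\frac{c_x(k+1)}{k+1}\Big(\sum_iu_i\Big)^2-\frac{c_x(k)}k\sum_{i\ne j}u_iu_j
=\sum_i\Big\{\nabla c_x(k)v_i^2+\frac{c_x(k)}kz_i^2\Big\},$$
where $i$ and $j$ run over the labels at $x$. Summing over $X$, we obtain
\begin{equation}\label{id}
Z_r\pi[(L_mf)^2]=\sum_xm_x\Big\{H_x+m_x\Big\langle\nabla c_x(\zeta_x)V_x^2
+\frac{c_x(\zeta_x)}{\zeta_x}U_x^2\Big\rangle\Big\}.
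\end{equation}
The term $H_x$ comes from \eqref{hess} and equals
$$H_x=\sum_{|\xi|=r-2}w(\xi)\min_{\mb g}\sum_ym_y\|\mb u_y-\mb g\|^2.$$
Here the norm is that of $L^2$ for the uniform law on triples $(i,j,Y)$, in
which $i\ne j$ and $Y$ places the other labels with occupation numbers $\xi$.
The vector $\mb u_y$ is $u_i$ evaluated at $X_i=x$, $X_j=y$, $X_{-ij}=Y$.

\smallskip\noindent\textbf{Step 2: splitting the Hessian.}
Fix $\xi$, and consider $i$ together with the $\xi_x$ labels which $Y$ puts at
$x$. Let $P$ be the conditional expectation that forgets which of these is $i$.
For $y\ne x$ we have $P\mb u_y=v_i$, and therefore
$$\|P\mb u_y\|=V_x(\xi+\delta_y),\qquad\|(1-P)\mb u_y\|=U_x(\xi+\delta_y).$$
For $y=x$, set $\zeta=\xi+\delta_x$. The label $j$ is left out of the average,
so $P\mb u_x=v_i-z_j/\zeta_x$. Hence, with $V_x$ and $U_x$ evaluated at $\zeta$,
$$\|P\mb u_x\|^2=V_x^2+U_x^2/\zeta_x^2,\qquad
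\|(1-P)\mb u_x\|^2=U_x^2-U_x^2/\zeta_x^2.$$
These norms differ from $V_x$ and $U_x$ by at most $U_x/\zeta_x$. By
orthogonality and the triangle inequality,
$$\mc V_m(\|P\mb u_\cdot\|)+\mc V_m(\|(1-P)\mb u_\cdot\|)
\le\min_{\mb g}\sum_ym_y\|\mb u_y-\mb g\|^2.$$
Since $w(\xi)=c_x(\zeta_x)w(\zeta)$ and $\zeta_x\ge1$, it follows that
$$\mc K(V_x)+\mc K(U_x)\le2H_x
+4m_x\Big\langle\frac{c_x(\zeta_x)}{\zeta_x}U_x^2\Big\rangle.$$
Together with \eqref{id}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mf}]
Apply Lemma \ref{boch} to the rates $\tilde c$, keeping the weights $m$. If $f$
is symmetric, \eqref{equiv} and \eqref{S1} give
\begin{equation}\label{gamma2}
\tilde{\mc D}_m(f)\lesssim\tilde\pi[(\tilde L_mf)^2].
\end{equation}
Taking $f$ to be an eigenfunction, we see that $\tilde L_m$ has gap at least
$1/C$ on symmetric functions. By \eqref{equiv}, variances and Dirichlet forms
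for $\tilde c$ and $c$ are comparable; this is the perturbation principle of
\cite{HSt}. Part (1) follows.

For part (2), let $\varepsilon_0$ be the small universal constant chosen in
Case 2.

\smallskip\noindent\textbf{Case 1: $Z_{r-2}\ge\varepsilon_0^2Z_{r-1}$.}
Apply \eqref{S1} to $V_x$ and Corollary \ref{self} to $U_x$. Then
\eqref{gamma2} holds for all $f$, and we conclude as above.

\smallskip\noindent\textbf{Case 2: $Z_{r-2}<\varepsilon_0^2Z_{r-1}$.}
Here the system with $r-1$ particles is nearly frozen. By \eqref{Z} and
log-concavity, each step away from $r-1$ multiplies the law of $R$ under
$\mu_{\varepsilon_0}$ by at most $16\varepsilon_0$. Thus
$\mu_{\varepsilon_0}[(R-r+1)^2]\lesssim\varepsilon_0$, and the one-site
variances under $\mu_{\varepsilon_0}$ sum to at most $C\varepsilon_0$. Fix
$\varepsilon_0$ small. By Chebyshev's inequality there is a configuration
$\zeta$ with $|\zeta|=r-1$ and $\mu_{\varepsilon_0}(\zeta)\ge1/2$. Monotonicity
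in the number of particles and in the fugacity then gives
\begin{equation}\label{frozen}
\nu_{r-1}(\zeta)\ge\tfrac12,\qquad\nu_r(\eta\ge\zeta)\ge\tfrac12,\qquad
m_y\ge\rho_y\ge\zeta_y/2.
\end{equation}

The generator $L_m$ commutes with permutations of the labels. By part (1) we
may therefore assume $\pi[f|\eta]=0$. Put $F(\eta)=\pi[f^2|\eta]^{1/2}$. The
triangle inequality gives $\mc D_m(F)\le\mc D_m(f)$. So part (1) and
\eqref{frozen} yield
\begin{equation}\label{F}
\pi[f^2]=\nu_r[F^2]\lesssim\mc D_m(f)+\nu_r[F^2\bb I(\eta\ge\zeta)].
\end{equation}

Make $\zeta_y$ slots at each site $y$ and one free slot, and assign the labels
to the slots uniformly at random. Let $\mb f_y$ be the value of $f$ when the
free slot is put at $y$. It has mean zero and $L^2$ norm $F(\zeta+\delta_y)$.
Let $\bar{\mb f}$ be the $m$-weighted average of the $\mb f_y$. By \eqref{Z}
and \eqref{frozen},
$$\Delta:=\sum_ym_y\|\mb f_y-\bar{\mb f}\|^2
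\le\frac{Z_r}{w(\zeta)}\mc D_m(f)\le32\,\mc D_m(f).$$
Exchanging the free slot with a slot at $y$ leaves $\mb f_y$ unchanged. It
therefore moves $\bar{\mb f}$ by at most $2\|\mb f_y-\bar{\mb f}\|$, and
\eqref{star} gives
$$\|\bar{\mb f}\|^2\le2\sum_y\zeta_y\|\mb f_y-\bar{\mb f}\|^2\le4\Delta.$$
Finally, $\nu_r(\zeta+\delta_y)\le1\wedge\{16/c_y(1)\}\le32m_y$. Hence the last
term of \eqref{F} is at most $2\|\bar{\mb f}\|^2+64\Delta\lesssim\mc D_m(f)$.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:low}

Suppose there are at least two colours. Choose numbers $e_i$, constant on each
colour, with $\sum e_i=0$ and $\sum e_i^2=r$. Given $\phi$, the functions
$$f_1=\sum_i\phi(X_i),\qquad f_2=\sum_ie_i\phi(X_i)$$
are observables of the colour process. By \eqref{dir} and \eqref{Z}, each has
Dirichlet form $\mc E(\phi)Z_{r-1}/Z_r\le16\mc E(\phi)$. Given $\eta$ the labels
are uniformly distributed, so $f_2$ has conditional mean zero and conditional
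variance $\frac r{r-1}\sum_x\eta_x\{\phi(x)-f_1/r\}^2$. With
$\hat\rho_x=\nu_r[\eta_x]$ it follows that
\begin{equation}\label{test}
\mc V_{\hat\rho}(\phi)\le\pi[f_1;f_1]+\pi[f_2;f_2]\le32\,C_{\rm SG}\,\mc E(\phi).
\end{equation}
The next lemma therefore gives $T(\rho)\lesssim C_{\rm SG}$.

\begin{lem}
$\hat\rho_x\gtrsim\rho_x$ for all $x$.
\end{lem}

\begin{proof}
Let $k=\lfloor\rho_x\rfloor+1$. Since $\nu_j[\eta_x]$ is nondecreasing in $j$,
$$\hat\rho_x\ge\mu[\eta_x\,|\,R\le r]\ge
\mu[\eta_x\bb I(\eta_x\le k)]\ \mu(R-\eta_x\le r-k).$$
In the setting of Lemma \ref{lc}(2), if $n\ge\rho-1/2$ is an integer, then
$I\cap[0,n]$ has at least $\ell/16$ points. Each has probability at least
$1/(16\ell)$. Applied to $R-\eta_x$, this shows that the last factor is at
least $1/256$.

Now apply it to $\eta_x$. If $\rho_x\ge1/2$, the largest point of
$I_x\cap[0,k]$ is at least $\rho_x/2$. So the first factor is at least
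$\rho_x/1024$. If $\rho_x<1/2$, then $K=0$ and $\ell_x\le2$, and Lemma
\ref{lc}(1) gives $\rho_x\le4\mu(\eta_x=1)$.
\end{proof}

For $A\subset\Lambda$ write $\sigma^2(A)$ and $\rho(A)$ for the sums of
$\sigma_x^2$ and $\rho_x$ over $A$.

\begin{lem}\label{cap}
If $\phi=1$ on $A_1$ and $\phi=0$ on $A_2$, then
$$\sigma^2(A_1)\wedge\sigma^2(A_2)\lesssim C_{\rm SG}\,\mc E(\phi).$$
\end{lem}

\begin{proof}
We may assume both sets are nonempty. Let $R_1,R_2,R_3$ count the particles in
$A_1$, $A_2$ and the remaining sites. Let $q_i,K_i,\ell_i$ refer to their laws
under $\mu$, with $\ell_3=1$ if no sites remain. Put
$\ell_0=\ell_1\wedge\ell_2$. For any integer valued function $\psi$,
$$\mu(R_1=\psi(R_3),R=r)\le\min\Big\{\frac1{\ell_1\ell_2},\
\frac1{\ell_3}\sum_n\max_{i+j=n}q_1(i)q_2(j)\Big\}.$$
When $i+j=n$, one of $|i-K_1|$ and $|j-K_2|$ is at least $|n-K_1-K_2|/2$. By
unimodality the sum over $n$ is thus at most $C/\ell_0$. Also
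$\mu(R=r)\gtrsim1/\max_i\ell_i$ by \eqref{Z}. Hence
$$\nu_r(R_1=\psi(R_3))\lesssim1/\ell_0.$$
If $\ell_0$ exceeds a large universal constant, this implies
$$\nu_r\big[\nu_r[R_1;R_1|R_3]\big]\gtrsim\ell_0^2\gtrsim
\sigma^2(A_1)\wedge\sigma^2(A_2).$$
Conditioning on the configuration outside $A_1\cup A_2$ shows that the left
side is at most $\pi[f_1;f_1]$. We conclude by \eqref{test}.

Otherwise $\sigma^2(A_1)\wedge\sigma^2(A_2)\lesssim1$. By Lemma \ref{lc}(1),
$\sigma^2(A_i)\le4\rho(A_i)$ whenever $\rho(A_i)<1/2$. Therefore
$$\sigma^2(A_1)\wedge\sigma^2(A_2)\lesssim\rho(A_1)\wedge\rho(A_2)
\le2\mc V_\rho(\phi)\lesssim C_{\rm SG}\,\mc E(\phi).\qedhere$$
\end{proof}

We finish with Maz'ya's truncation argument \cite{Ma}. Let $\phi$ be any
function with median zero for the weights $\sigma^2$. For $j\in\bb Z$ put
$\phi_j=(2^{-j}\phi-1)_+\wedge1$. This equals $1$ on $\{\phi\ge2^{j+1}\}$ and
$0$ on $\{\phi\le0\}$. By Lemma \ref{cap},
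$$\sum_x\sigma_x^2\phi_+(x)^2\le16\sum_j4^j\sigma^2(\{\phi\ge2^{j+1}\})
\lesssim C_{\rm SG}\sum_j4^j\mc E(\phi_j)\le C_{\rm SG}\,\mc E(\phi).$$
The same bound holds for $-\phi$. Thus $T(\sigma^2)\lesssim C_{\rm SG}$, and
Theorem \ref{main} is proved.

\begin{proof}[Proof of Corollary \ref{inhom}]
We keep $\varphi=1$ and let $m=\rho+\sigma^2$, so that $\lambda_1=1/T(m)$. Let
$\beta_1,\beta_2$ be the averages of $\phi$ with weights $\rho$ and $\sigma^2$.
Then
$$\mc V_m(\phi)\le\mc V_\rho(\phi)+\mc V_{\sigma^2}(\phi)
+\{\rho(\Lambda)\wedge\sigma^2(\Lambda)\}(\beta_1-\beta_2)^2.$$
If $|\Lambda|\ge3$, the span of the first two nonconstant eigenfunctions
contains some $\phi\ne0$ with $\beta_1=\beta_2$. Hence
$1/\lambda_2\le T(\rho)+T(\sigma^2)$. For every $\phi$ we also have
$$(\beta_1-\beta_2)^2\sum_x\rho_x\wedge\sigma_x^2
\le2\mc V_\rho(\phi)+2\mc V_{\sigma^2}(\phi),$$
so $T(m)\le(1+2/\omega)\{T(\rho)+T(\sigma^2)\}$. Theorem \ref{main} now gives
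the bounds.

A change of variables shows that $\sigma_x^2-\rho_x=\mu[\eta_x;h_x(\eta_x)]$,
where $h_x(k)=(k+1)/c_x(k+1)$. If the $h_x$ are all monotone in the same
direction, this difference has the same sign at every site, and $\omega=1$.
\end{proof}

\section{Rates Which Are Not Monotone}\label{sec:non}

We prove Proposition \ref{nonmon}. Let $\mc D^i$ be the $i$th term of
\eqref{dir}. Fix $i\ne j$ and put $g=f-f^{ij}$. Fix also the placement $Y$ of
the other labels, with occupation numbers $\xi$. As a function of
$(X_i,X_j)=(x,y)$, $g$ is antisymmetric and so vanishes on the diagonal. Off
the diagonal,
$$W(X)=W(Y)h_xh_y,\qquad h_x=\frac{\xi_x+1}{c_x(\xi_x+1)}\le\frac1{c_*}.$$
By antisymmetry $g$ has mean zero for the product weights $h_xh_y$. The
Poincar\'e inequality for two independent walks gives
$$\sum_{x,y}h_xh_y\,g(x,y)^2\le T(h)\Big\{\sum_xh_x\mc E(g(x,\cdot))
+\sum_yh_y\mc E(g(\cdot,y))\Big\},$$
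and $T(h)\le1/(c_*\lambda)$. Multiply by $W(Y)$ and sum over $Y$ to get
$$\pi[g^2]\le\frac{\mc D^i(g)+\mc D^j(g)}{c_*\lambda}
\le\frac{4\{\mc D^i(f)+\mc D^j(f)\}}{c_*\lambda}.$$
Now apply \eqref{star} conditionally on $\eta$ and average over $i$:
$$\pi\big[\pi[f;f|\eta]\big]\le\frac1r\sum_{i<j}\pi[(f-f^{ij})^2]
\le\frac4{c_*\lambda}\mc D(f).$$
The function $\pi[f|\eta]$ is the average of $f$ over all relabellings, so its
Dirichlet form is at most $\mc D(f)$. Its variance is therefore at most
$C_{\rm SG}^{\rm blind}\mc D(f)$. Adding the two bounds proves the proposition.

\begin{thebibliography}{BCDP}

\bibitem[A]{A} Andjel E.; Invariant measures for the zero range process. Annals
of Probability {\bf 10}, 525--547, (1982).

\bibitem[BFS]{BFS} Bernardin C., Funaki T., Sethuraman S.; Derivation of coupled
KPZ-Burgers equation from multi-species zero-range processes. arXiv:1908.07863.

\bibitem[BMM]{BMM} Bobkov S., Marsiglietti A., Melbourne J.; Concentration
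functions and entropy bounds for discrete log-concave distributions.
Combinatorics, Probability and Computing {\bf 31}, (2022).

\bibitem[BCDP]{BCDP} Boudou A.-S., Caputo P., Dai Pra P., Posta G.; Spectral gap
estimates for interacting particle systems via a Bochner-type identity. Journal
of Functional Analysis {\bf 232}, 222--258, (2006).

\bibitem[CP]{CP} Cacoullos T., Papathanasiou V.; Characterizations of
distributions by variance bounds. Statistics and Probability Letters {\bf 7},
(1989).

\bibitem[C]{C} Caputo P.; Spectral gap inequalities in product spaces with
conservation laws. Advanced Studies in Pure Mathematics {\bf 39}, 53--88,
(2004).

\bibitem[FOW]{FOW} Flatto L., Odlyzko A., Wales D.; Random shuffles and group
representations. Annals of Probability {\bf 13}, 154--178, (1985).

\bibitem[H]{H} Helffer B.; Remarks on decay of correlations and Witten
Laplacians III. Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 35}, (1999).

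\bibitem[HS1]{HS1} Hermon J., Salez J.; A version of Aldous' spectral-gap
conjecture for the zero range process. Annals of Applied Probability {\bf 29},
2217--2229, (2019).

\bibitem[HS2]{HS2} Hermon J., Salez J.; Entropy dissipation estimates for
inhomogeneous zero-range processes. arXiv:1903.01410.

\bibitem[HSt]{HSt} Holley R., Stroock D.; Logarithmic Sobolev inequalities and
stochastic Ising models. Journal of Statistical Physics {\bf 46}, (1987).

\bibitem[J1]{J1} Jankowski H.; Logarithmic Sobolev inequality for the
inhomogeneous zero range process. arXiv:math/0606778.

\bibitem[J2]{J2} Jankowski H.; Nonequilibrium density fluctuations for the zero
range process with colour. arXiv:math/0607505.

\bibitem[KL]{KL} Kipnis C., Landim C.; \textit{Scaling Limits of Interacting
Particle Systems.} Springer, (1999).

\bibitem[LSV]{LSV} Landim C., Sethuraman S., Varadhan S.R.S.; Spectral gap for
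zero-range dynamics. Annals of Probability {\bf 24}, 1871--1902, (1996).

\bibitem[L]{L} Ledoux M.; Logarithmic Sobolev inequalities for unbounded spin
systems revisited. S\'eminaire de Probabilit\'es XXXV, Springer, (2001).

\bibitem[Ma]{Ma} Maz'ya V.; \textit{Sobolev Spaces.} Springer, (1985).

\bibitem[Mo]{Mo} Morris B.; Spectral gap for the zero range process with
constant rate. Annals of Probability {\bf 34}, 1645--1664, (2006).

\bibitem[N]{N} Nagahata Y.; Spectral gap for zero-range processes with jump rate
$g(x)=x^\gamma$. Stochastic Processes and their Applications {\bf 120}, (2010).

\bibitem[T]{T} Tran H.-Q.; The mean-field zero-range process with unbounded
monotone rates: mixing time, cutoff, and Poincar\'e constant. arXiv:2104.10478.

\end{thebibliography}
\end{document}
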